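\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jb}{\bar J}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dhat}{\widehat{\delta}}
\newcommand{\Proj}{\operatorname{Proj}_h}
\newcommand{\RD}{\mathcal{R}_{\mathrm{Dom}}}
\newcommand{\RL}{\mathcal{R}_{\mathrm{Lay}}}

\title{Size and strength of the dominance-based formulation\\ for the Anchor-Robust Project Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dominance-based formulation (Dom) of the Anchor-Robust Project Scheduling Problem can have quadratically many inequalities even when the precedence graph is sparse. We prove that its strength requires this size, up to a logarithmic factor. There are series-parallel instances with at most $n$ jobs, $O(n)$ arcs and uncertainty budget one on which every formulation at least as strong as (Dom) has $\Omega(n^2/\log n)$ linear or second-order cone constraints, whatever additional variables it uses. Reproducing the relaxation of (Dom) exactly can require $\Omega(n^2)$ constraints. For small $\varepsilon$, approaching its bound within a factor $1+\varepsilon$ for all anchoring weights can require $\Omega(n\min\{n,\varepsilon^{-2/3}\}/\log^3 n)$ linear inequalities. On critical precedence graphs with $O(n)$ arcs and budget one, $O(n\varepsilon^{-1}\log(n/\varepsilon))$ inequalities suffice. We also answer a question of Bendotti, Chr\'etienne, Fouilhoux and Pass-Lanneau: under budgeted uncertainty, (Dom) is not always as strong as the layered formulation. Its linear bound is at most twice the layered bound, and the factor 2 is best possible.

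\medskip
\emph{Keywords:} project scheduling; robust 2-stage optimization; mixed-integer programming; extended formulations; lower bounds.
\end{abstract}

\section{Introduction}

A project consists of a set $J$ of $n$ jobs, with processing times $p\in\R_+^J$, and of an acyclic \emph{precedence graph} $G=(\Jb,\A)$. The set $\Jb$ contains the jobs, a source $s$ and a sink $t$, and every job lies on an $s$--$t$ path. We write $G(p)$ for this graph with length $p_i$ on each arc leaving $i$, where $p_s=0$. A \emph{schedule} of $G(p)$ assigns starting times $x\in\R_+^{\Jb}$, with $x_s=0$, so that $x_j\ge x_i+p_i$ on all arcs $(i,j)$. Its \emph{makespan} is $x_t$.

When the project is carried out, the durations are $p+\delta$ for some $\delta$ in an uncertainty set $\Delta\subseteq\R_+^J$. A standard choice is the budgeted set of \citet{BS}, in which up to $\Gamma$ jobs are late. A schedule announced in advance may then need repair, and the planner would like to know which of its dates can be promised.

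\medbreak
\emph{Anchored sets and their formulations.} Following \citet{OR}, a set $H\subseteq J$ is \emph{anchored} for a deadline $M$ if there is a schedule $x$ of $G(p)$ with $x_t\le M$ such that, for each $\delta\in\Delta$, some schedule of $G(p+\delta)$ agrees with $x$ on $H$. The Anchor-Robust Project Scheduling Problem (AnchRob) asks for an anchored set of maximum weight.

Two mixed-integer formulations are of interest here. The layered formulation (Lay) of \citet{OR} applies to budgeted uncertainty and has $O(\Gamma|\A|)$ inequalities. It was carried over to resource constraints by \citet{RCPSP}. The dominance-based formulation (Dom) of \citet{Dom} has one inequality for each pair of comparable jobs. That paper shows that (Dom) is at least as strong as (Lay) on \emph{critical} graphs, in which all $s$--$t$ paths have equal length. If moreover $\Gamma=1$, all deviations are equal and the deadline is suitably rounded, then (Dom) describes the convex hull of anchored sets.

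Neither formulation was thereby shown to supersede the other. On a sparse graph with a small budget, (Lay) has linear size while (Dom) may have quadratic size, so one would hope for a third formulation with the size of the first and the strength of the second. As for strength, (Dom) gave the better bound in all experiments of \citet{Dom}, who ask in their Section~3.4 whether it is stronger on every instance.

\medbreak
Lower bounds on the size of formulations with arbitrary additional variables go back to \citet{Yan}. \citet{BFPS} developed the method for relaxations lying between two given polyhedra, which is the situation here. Its simplest tool is the fooling set, which cannot give more than $(d+1)^2$ in dimension $d$ \citep{FKPT}. \citet{FHLT} constructed fooling-set matrices whose size is quadratic in their rank. Their rational matrices have entries of both signs, whereas we need a non-negative matrix that records the slacks of anchored sets in inequalities implied by (Dom). We are not aware of a published superlinear lower bound for formulations as strong as (Dom).

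\medbreak
We show that the hoped-for third formulation does not exist. Already for series-parallel graphs, zero processing times and $\Gamma=1$, a formulation at least as strong as (Dom) can need $\Omega(n^2/\log n)$ constraints. The relevant parameter is the number $K$ of distinct deviations. For critical graphs with $O(n)$ arcs, $\Gamma=1$ and $3\le K\le n/8$, the worst-case number of inequalities is $\Theta(nK)$ for reproducing the relaxation of (Dom), and lies between $\Omega(nK/\log K)$ and $O(nK)$ for being at least as strong. The lower bound also tolerates a small loss of strength: it stays within a polylogarithmic factor of $n^2$ when a relative error $n^{-3/2}$ is allowed. Finally we answer the question of \citet{Dom} in the negative, and show that the supremum of the ratio between the linear bounds of (Dom) and (Lay) is exactly~2.

\medbreak
Section~\ref{sec:prelim} recalls the formulations and defines size and strength. Section~\ref{sec:exact} deals with formulations at least as strong as (Dom), and Section~\ref{sec:approx} with formulations that approximate it. Section~\ref{sec:lay} compares (Dom) with (Lay).

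\section{Preliminaries}
\label{sec:prelim}

\subsection{General notation}

We write $i\prec j$ if $i\ne j$ and $G$ has an $i$--$j$ path. For such a pair, $L^0_{ij}$ is the length of a longest $i$--$j$ path in $G(p)$, and $L^\Delta_{ij}$ is the largest such length in $G(p+\delta)$ over $\delta\in\Delta$. All uncertainty sets below are budgeted:
\[
\Delta=\Big\{(\dhat_iu_i)_{i\in J}:\ u\in[0,1]^J,\ \sum_{i\in J}u_i\le\Gamma\Big\},
\]
with \emph{deviations} $\dhat\in\R_+^J$ and an integer \emph{budget} $\Gamma\ge1$. We put $\dhat_s=0$. An \emph{instance} is a triple $(G(p),M,\Delta)$ with $M\ge L^0_{st}$. The anchoring weights $w\in\R_+^J$ only enter the objective. A graph is \emph{series-parallel} if it is built from single arcs by two-terminal series and parallel compositions. Logarithms are binary, $[m]=\{1,\dots,m\}$, and $a^+=\max\{a,0\}$.

\subsection{Formulations}

A \emph{linear formulation} of an instance is a polyhedron $\PP\subseteq\R^q\times[0,1]^J$, whose last coordinates $h$ indicate the anchored jobs. It is \emph{valid} if the $0/1$ points of its projection $\Proj(\PP)$ are exactly the incidence vectors of anchored sets. Its \emph{size} is its number of inequalities; equations and variables are not counted. A \emph{conic formulation} may also use constraints $\|Ay+b\|_2\le c^\top y+d$ on its vector of variables $y$. Each of these counts for one, whatever its dimension. The \emph{linear bound} of $\PP$ for weights $w$ is the supremum of $w^\top h$ over $\Proj(\PP)$.

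With the convention $h_t=0$, formulation (Dom) consists of $z\in\R_+^{\Jb}$, $h\in[0,1]^J$ and
\[
z_t\le M,\qquad z_j-z_i\ \ge\ L^0_{ij}+(L^\Delta_{ij}-L^0_{ij})\,h_j\qquad\forall\, i\prec j.
\]
Let $D_j$ be the length of a longest $s$--$j$ path in $G(p+\dhat)$, minus $L^0_{sj}$. Formulation (Lay) consists of $x^0,\dots,x^\Gamma\in\R_+^{\Jb}$, $h\in[0,1]^J$, $x^\Gamma_t\le M$ and
\begin{align}
x^\gamma_j-x^\gamma_i&\ge p_i &&\forall (i,j)\in\A,\ \gamma\le\Gamma,\label{eq:hor}\\
x^\gamma_j-x^{\gamma+1}_i&\ge p_i+\dhat_i &&\forall (i,j)\in\A,\ \gamma<\Gamma,\label{eq:tra}\\
x^\Gamma_j-x^\gamma_j&\ge -D_j(1-h_j) &&\forall j\in J,\ \gamma<\Gamma.\label{eq:ver}
\end{align}
Their projections on $h$ are denoted by $\RD$ and $\RL$. The only earlier result on (AnchRob) used in our proofs is the following.

\begin{proposition}[\citealp{Dom,OR}]
\label{prop:valid}
Formulations (Dom) and (Lay) are valid for every instance with budgeted uncertainty.
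\end{proposition}

A formulation is \emph{at least as strong as (Dom)} if $\Proj(\PP)\subseteq\RD$. It is \emph{within $1+\varepsilon$ of (Dom)} if, for every $w\in\R_+^J$, its linear bound is at most $1+\varepsilon$ times that of (Dom). In our lower bounds, $\PP$ may depend on the instance in any way, with no limit on the time needed to construct it. Like (Dom) and (Lay), it does not depend on $w$. The bounds concern the relaxation only, so declaring some additional variables integer does not avoid them.

\subsection{Critical precedence graphs with unit budget}

\begin{lemma}
\label{lem:crit}
Let $G(p)$ be critical, $\Gamma=1$ and $\sigma=M-L^0_{st}$. A vector $h\in[0,1]^J$ belongs to $\RD$ if and only if some $y\in[0,\sigma]^{\Jb}$ satisfies
\begin{equation}
\label{eq:crit}
y_j\ \ge\ y_i+\dhat_i\,h_j\qquad\forall\, i\prec j.
\end{equation}
\end{lemma}

\begin{proof}
All $i$--$j$ paths have length $L^0_{sj}-L^0_{si}$ in $G(p)$. Hence $L^\Delta_{ij}-L^0_{ij}=\max\{\dhat_k: i\preceq k\prec j\}$. Substituting $y_j=z_j-L^0_{sj}$ turns (Dom) into $y_s\ge0$, $y_t\le\sigma$ and $y_j\ge y_i+\dhat_kh_j$ for all $i\preceq k\prec j$. The case $k=i$ is \eqref{eq:crit}. It implies that $y$ is non-decreasing along $\prec$, and therefore implies the other cases.
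\end{proof}

A graph with $p=0$ is critical, and then $\sigma=M$.

\section{Formulations at least as strong as (Dom)}
\label{sec:exact}

Section~\ref{sec:pattern} isolates a pattern of slacks that forces many constraints. We find this pattern at fractional points of (Dom) in Section~\ref{sec:same}, and at anchored sets in Section~\ref{sec:stronger}. Section~\ref{sec:upper} gives the corresponding upper bound.

\subsection{A pattern of slacks}
\label{sec:pattern}

Let $K,m\ge2$. For $k\in\{0,\dots,K-1\}$, $r\in[m]$, $\theta\in[K]$ and $T\subseteq[m]$, define
\begin{equation}
\label{eq:S}
S(k,r;\theta,T)=\begin{cases}(\theta-k)^+&\text{if } r\in T,\\ (k-\theta)^+&\text{if } r\notin T.\end{cases}
\end{equation}
We view $S$ as a matrix with rows $(k,r)$ and columns $(\theta,T)$.

The pattern arises when $K$ jobs, with deviations indexed by $k$, all precede the same $m$ jobs, indexed by $r$. Suppose that each of the latter starts at time $K$ if it is anchored ($r\in T$), and at time $K-\theta$ otherwise. To allow for both cases, job $k$ starts at time $K-\max\{k,\theta\}$. The slack in \eqref{eq:crit} is then \eqref{eq:S}.

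The linear case of the next lemma is an application of the fooling-set bound \citep{Yan,FKPT}. The conic case exploits the short chains of faces of second-order cones, an idea found in \citet{Faw} and \citet{Sau}.

\begin{lemma}
\label{lem:fool}
Let $\PP$ be a formulation of size $N$. Suppose that affine functions $\ell_{k,r}$, non-negative on $\PP$, and points $y^{\theta,r}\in\PP$ satisfy $\ell_{k,r}(y^{\theta,r'})=S(k,r;\theta,\{r'\})$ for all $k,r,\theta,r'$. Then $N\ge Km$ if $\PP$ is linear, and $N\ge Km/3$ if $\PP$ is conic.
\end{lemma}

\begin{proof}
For each of the $Km$ indices $a=(k,r)$, put $\ell_a=\ell_{k,r}$ and $y_a=y^{k+1,r}$, so that $\ell_a(y_a)=1$. Write $a\to b$ if $\ell_a(y_b)=0$. By \eqref{eq:S},
\[
(k,r)\to(k',r)\ \text{ if } k'<k,\qquad (k,r)\to(k',r')\ \text{ if } r'\ne r\text{ and }k'\ge k.
\]
Thus any two distinct indices are joined by an arrow in at least one direction, and every index has an outgoing arrow.

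Let $\bar y_a\in\PP$ be the average of the points $y_b$ with $a\to b$. For every $\tau>0$, the point $(1+\tau)\bar y_a-\tau y_a$ satisfies the equations of $\PP$ but lies outside $\PP$, since $\ell_a$ is negative there. As the constraints are convex and finite in number, one of them is violated for every $\tau>0$. Assign $a$ to such a constraint, and write it as $\pi(y)\in C$, where $\pi$ is affine and $C$ is a half-line or a second-order cone. The smallest face of $C$ containing $\pi(\bar y_a)$ is
\[
F_a=\{v\in C:\ \pi(\bar y_a)-\tau v\in C\text{ for some }\tau>0\}.
\]
It contains $\pi(y_b)$ whenever $a\to b$, and it does not contain $\pi(y_a)$. In particular $F_a\ne C$ and $\pi(y_a)\ne0$.

If $C$ is a half-line, then $F_a=\{0\}$. Two indices $a\to b$ cannot both be assigned to this constraint, as this would give $\pi(y_b)=0$. This proves the linear case.

If $C$ is a second-order cone, then $F_a$ is $\{0\}$ or a ray. Suppose that four indices are assigned to this constraint. They span at least six arrows, so three of them satisfy $a\to b$, $a\to c$ and $b\to c$. The non-zero vectors $\pi(y_b)$ and $\pi(y_c)$ both lie in $F_a$, hence are positive multiples of each other. But the cone $F_b$ contains the second and not the first, a contradiction.
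\end{proof}

\subsection{Formulations with the same relaxation}
\label{sec:same}

\begin{theorem}
\label{thm:same}
For all $K,m\ge2$ there is a series-parallel instance with $n=K+2m+2$ jobs, at most $2n$ arcs, $p=0$, $\Gamma=1$ and deviations in $[K]$, on which every linear formulation with $\Proj(\PP)=\RD$ has size at least $Km$. For $K=2m$ this is $(n-2)^2/8$. For conic formulations, one third of the bound holds.
\end{theorem}

\begin{proof}
The graph is the series composition of a job $e$, then $K$ parallel jobs $a_0,\dots,a_{K-1}$, then a job $o$, then $m$ parallel paths $(b_r,d_r)$. Jobs $e$ and $b_r$ have deviation $K$, job $a_k$ has deviation $\max\{k,1\}$, and the others have deviation 1. Let $M=K$. Summing \eqref{eq:crit} along $e\prec a_k\prec b_r\prec d_r$ shows that
\[
\ell_{k,r}(h)=K-K\,h_{a_k}-k\,h_{b_r}-K\,h_{d_r}
\]
is non-negative on $\RD$. Given $\theta\in[K]$ and $r'\in[m]$, let $y_s=0$, $y_t=K$ and
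\[
\begin{array}{c|ccccccc}
j& e& a_k& o& b_{r'}& d_{r'}& b_r\ (r\ne r')& d_r\ (r\ne r')\\ \hline
y_j& 0& K-\max\{k,\theta\}& K-\theta& K& K& K-\theta& K\\
h_j& 0& 1-\max\{k,\theta\}/K& 0& 1& 0& 0& \theta/K
\end{array}
\]
The vector $y$ is non-decreasing along arcs, which gives \eqref{eq:crit} when $h_j=0$. For $j=a_k$ it holds because $y_j=Kh_j$. For $j=b_{r'}$ it holds because $y_i+\dhat_i\le K$ for all $i\preceq o$. For $j=d_r$ with $r\ne r'$ it holds because all predecessors have $y_i\le K-\theta$ and $\dhat_i\le K$. Hence $h\in\RD$. Moreover $\ell_{k,r}(h)$ equals $\max\{k,\theta\}-k$ if $r=r'$, and $\max\{k,\theta\}-\theta$ otherwise, which is $S(k,r;\theta,\{r'\})$. Lift these vectors to points of $\PP$ and apply Lemma~\ref{lem:fool}.
\end{proof}

Since (Dom) has at most $n^2/2+O(n)$ inequalities, its worst-case size is asymptotically within a factor 4 of that of the best linear description of its relaxation.

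\subsection{Stronger formulations}
\label{sec:stronger}

Theorem~\ref{thm:same} leaves room for a formulation that is both smaller and stronger, since such a formulation may cut off the fractional points used above. To exclude this, the pattern has to be produced by anchored sets. We encode the starting times of the jobs $a_k$ in unary on one common path, and the delay $\theta$ in binary on each of the $m$ branches.

Let $K=2^\ell-1$ with $\ell\ge2$, and let $m\ge2$. Instance $\mathcal I(K,m)$, shown in Figure~\ref{fig:inst}, is formed by
\begin{itemize}
\setlength\itemsep{0em}
\item a path $(s,c_K,c_{K-1},\dots,c_0)$;
\item a path $(c_k,a_k,o)$ for each $k\in\{0,\dots,K-1\}$;
\item a branch $(o,b_r,d_{r,0},d_{r,1},\dots,d_{r,\ell},t)$ for each $r\in[m]$.
\end{itemize}
Job $a_k$ has deviation $\max\{k,1\}$, job $b_r$ has deviation $K$, and job $d_{r,i}$ has deviation $2^i$ for $i<\ell$. All other jobs have deviation 1. Finally $p=0$, $\Gamma=1$ and $M=2K$. There are $2K+2+m(\ell+2)$ jobs and at most twice as many arcs. The subgraph between $c_k$ and $o$ is series-parallel by induction on $k$, and hence so is $G$.

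\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,xscale=1.15,
 every node/.style={draw,circle,inner sep=0pt,minimum size=7mm,font=\footnotesize}]
\node (s) at (0,0) {$s$};
\node (c3) at (1,0) {$c_3$}; \node (c2) at (2,0) {$c_2$};
\node (c1) at (3,0) {$c_1$}; \node (c0) at (4,0) {$c_0$};
\node (a0) at (5,0) {$a_0$}; \node (a1) at (4.5,1) {$a_1$};
\node (a2) at (4,2) {$a_2$}; \node (o) at (6,1) {$o$};
\node (b1) at (7,1.8) {$b_1$}; \node (d10) at (8,1.8) {$d_{1,0}$};
\node (d11) at (9,1.8) {$d_{1,1}$}; \node (d12) at (10,1.8) {$d_{1,2}$};
\node (b2) at (7,0.2) {$b_2$}; \node (d20) at (8,0.2) {$d_{2,0}$};
\node (d21) at (9,0.2) {$d_{2,1}$}; \node (d22) at (10,0.2) {$d_{2,2}$};
\node (t) at (11,1) {$t$};
\foreach \x/\y in {s/c3,c3/c2,c2/c1,c1/c0,c0/a0,c1/a1,c2/a2,a0/o,a1/o,a2/o,o/b1,b1/d10,d10/d11,d11/d12,d12/t,o/b2,b2/d20,d20/d21,d21/d22,d22/t}
 \draw[->] (\x) -- (\y);
\end{tikzpicture}
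\caption{Precedence graph of $\mathcal I(3,2)$.}
\label{fig:inst}
\end{figure}

\begin{proposition}
\label{prop:inst}
In $\mathcal I(K,m)$ there are weight vectors $w^{k,r}\in\R_+^J$ and incidence vectors $h^{\theta,T}$ of anchored sets such that, for all $k,r,\theta,T$,
\[
(w^{k,r})^\top h\le 2K\quad\forall h\in\RD,\qquad\text{and}\qquad 2K-(w^{k,r})^\top h^{\theta,T}=S(k,r;\theta,T).
\]
\end{proposition}

\begin{proof}
Sum \eqref{eq:crit} along the chain $c_K,\dots,c_k,a_k,b_r,d_{r,0},\dots,d_{r,\ell}$, and drop the term in $h_{a_k}$. Every $h\in\RD$ then satisfies
\begin{equation}
\label{eq:row}
\sum_{i=k}^{K-1}h_{c_i}+k\,h_{b_r}+K\,h_{d_{r,0}}+\sum_{i=1}^{\ell}2^{i-1}h_{d_{r,i}}\ \le\ 2K.
\end{equation}
The left-hand side defines $w^{k,r}$.

Write $\theta=\sum_{i=1}^\ell\theta_i2^{i-1}$ in binary. Let $h^{\theta,T}$ be the incidence vector of the set
\[
H=\{c_k:\theta\le k<K\}\cup\{b_r:r\in T\}\cup\{d_{r,0}:r\in[m]\}\cup\{d_{r,i}:r\notin T,\ i\in[\ell],\ \theta_i=1\}.
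\]
At this vector, the first sum in \eqref{eq:row} equals $K-\max\{k,\theta\}$. The other terms add up to $K+k$ if $r\in T$, and to $K+\theta$ otherwise. The slack is therefore $S(k,r;\theta,T)$.

It remains to show that $H$ is anchored. Put $y_s=0$, $y_t=2K$, $y_o=K-\theta$, and give the value $K-\max\{k,\theta\}$ to $y_{c_k}$ and $y_{a_k}$. On the branches, put
\[
\begin{array}{lll}
y_{b_r}=K, & y_{d_{r,i}}=2K &\text{if } r\in T,\\[2pt]
y_{b_r}=K-\theta,\quad & y_{d_{r,i}}=2K-\theta+(\theta\bmod 2^i)\quad &\text{if } r\notin T.
\end{array}
\]
This vector is non-decreasing along arcs. To obtain \eqref{eq:crit}, it suffices to check that $y_j\ge y_v+\dhat_v$ for $j\in H$ and $v\prec j$. Observe first that $y_v+\dhat_v\le K$ for all $v\preceq o$, because $\theta\ge1$.
\begin{itemize}
\setlength\itemsep{0em}
\item[--] Let $j=c_k$ with $k\ge\theta$. Then $y_j=K-k$, and the jobs before $j$ have $y_v\le K-k-1$ and deviation 1.
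\item[--] Let $j=b_r$ with $r\in T$. Then $y_j=K$ and the observation applies.
\item[--] Let $j=d_{r,0}$. Then $y_j=y_{b_r}+K\ge K$, which covers both $v=b_r$ and $v\preceq o$.
\item[--] Let $j=d_{r,i}$ with $i\ge1$, $r\notin T$ and $\theta_i=1$. Then $y_j=y_{d_{r,i-1}}+2^{i-1}$, and $d_{r,0},\dots,d_{r,i-1}$ have deviations at most $2^{i-1}$. The predecessors of $d_{r,0}$ are covered by the previous case.
\end{itemize}
Thus $h^{\theta,T}\in\RD$ by Lemma~\ref{lem:crit}, and $H$ is anchored by Proposition~\ref{prop:valid}.
\end{proof}

\begin{theorem}
\label{thm:main}
For all integers $K\ge3$ and $n\ge8K$ there is a series-parallel instance with at most $n$ jobs, at most $2n$ arcs, $p=0$, $\Gamma=1$ and deviations in $[K]$, on which every valid linear formulation at least as strong as (Dom) has size at least
\[
\frac{nK}{4\log(K+1)+8}.
\]
For conic formulations, one third of this bound holds. For $K=\lfloor n/8\rfloor$ both bounds are $\Omega(n^2/\log n)$.
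\end{theorem}

\begin{proof}
Let $K'=2^\ell-1$ be as large as possible with $K'\le K$, so that $K'\ge K/2$. Let $m=\lfloor(n-2K'-2)/(\ell+2)\rfloor$. From $n\ge8K\ge24$ we get $n-2K'-2\ge 2n/3$ and $\ell+2\le K'+1\le n/6$. Hence $m\ge n/(2\ell+4)\ge2$, and $K'm$ is at least the stated bound.

Let $\PP$ be a valid formulation of $\mathcal I(K',m)$ that is at least as strong as (Dom). Validity provides a point of $\PP$ above each $h^{\theta,T}$. Strength makes the functions $2K'-(w^{k,r})^\top h$ non-negative on $\PP$. The result follows from Proposition~\ref{prop:inst} and Lemma~\ref{lem:fool}.
\end{proof}

On these instances (Lay) is valid and has size $O(n)$. The lower bound is thus entirely due to the strength requirement.

\subsection{A formulation for few distinct deviations}
\label{sec:upper}

We now show that the factor $K$ in the two theorems cannot be increased. For $K=1$, a system of size $O(|\A|)$ already appears in the integrality proof of \citet{Dom}.

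\begin{proposition}
\label{prop:upper}
If $G(p)$ is critical, $\Gamma=1$ and the deviations take at most $K$ values, then there is a linear formulation of size $O(K|\A|)$ with $\Proj(\PP)=\RD$.
\end{proposition}

\begin{proof}
Use variables $h\in[0,1]^J$, $y\in[0,\sigma]^{\Jb}$, and a free variable $y^d_j$ for each job $j$ and each deviation value $d$. Impose $y_j\ge y_i$ on all arcs $(i,j)$, together with
\[
y^{\dhat_i}_j\ge y_i,\quad y^d_j\ge y^d_i\quad \forall (i,j)\in\A\cap J^2,\ \forall d,
\qquad\quad y_j\ge y^d_j+d\,h_j\quad\forall j\in J,\ \forall d.
\]
For jobs $i\prec j$, following an $i$--$j$ path with $d=\dhat_i$ gives \eqref{eq:crit}. For $i=s$ or $j=t$, \eqref{eq:crit} only says $y_j\ge y_i$, which holds too. Conversely, let $(y,h)$ be as in Lemma~\ref{lem:crit}. Define $y^d_j$ as the largest $y_i$ over jobs $i\prec j$ of deviation $d$, or as $-d$ if there is no such job. All the inequalities then hold.
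\end{proof}

\section{Formulations within $1+\varepsilon$ of (Dom)}
\label{sec:approx}

We next allow a small loss in the linear bound. Section~\ref{sec:round} shows how much size can be saved by rounding the deviations, and Section~\ref{sec:robust} limits what any linear formulation can save.

\subsection{An upper bound}
\label{sec:round}

\begin{proposition}
\label{prop:round}
If $G(p)$ is critical, $\Gamma=1$ and $0<\varepsilon\le1/2$, then there is a valid linear formulation within $1+\varepsilon$ of (Dom) whose size is $O(|\A|\,\varepsilon^{-1}\log(n/\varepsilon))$.
\end{proposition}

\begin{proof}
If $\dhat_i>\sigma$, then by \eqref{eq:crit} no job $j\succ i$ belongs to an anchored set. Fix $h_j=0$ for these jobs. Define $\dhat'\le\dhat$ as follows. Positive deviations in $[\varepsilon\sigma/(2n),\sigma]$ are rounded down to an integer power of $1+\varepsilon/2$, and all others are replaced by 0. This leaves $O(\varepsilon^{-1}\log(n/\varepsilon))$ values. Take the formulation of Proposition~\ref{prop:upper} for $\dhat'$, and add the variables and constraints of (Lay) for $\dhat$, sharing only $h$. No anchored set is cut off, so the result is valid by Proposition~\ref{prop:valid}.

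Let $h$ be in its projection, and let $s=j_0\prec j_1\prec\dots\prec j_q=t$ be a chain. Deviations above $\sigma$ only multiply zero entries of $h$ in the sum below, so
\[
\sum_{i=1}^q\dhat_{j_{i-1}}h_{j_i}\ \le\ \Big(1+\frac\varepsilon2\Big)\sum_{i=1}^q\dhat'_{j_{i-1}}h_{j_i}+n\cdot\frac{\varepsilon\sigma}{2n}\ \le\ (1+\varepsilon)\sigma.
\]
Hence the least non-negative solution of \eqref{eq:crit} for $h/(1+\varepsilon)$ has $y_t\le\sigma$. That is, $h/(1+\varepsilon)\in\RD$.
\end{proof}

\subsection{A lower bound}
\label{sec:robust}

A relative error adds a constant $\eta>0$ to every entry of $S$. No zero is left, and Lemma~\ref{lem:fool} says nothing. We instead weigh what a rank-one term contributes to certain entries of value $1+\eta$ against what it contributes to entries of value $\eta$. This type of accounting goes back to \citet{Raz} and \citet{BFPS}, and entropy was brought to it by \citet{BM}.

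\begin{lemma}
\label{lem:robust}
Let $K,m\ge2$, $0<\eta\le1/12$ and $\lambda=\log(Km)$. If the matrix $S+\eta$ is a sum of $N$ non-negative matrices of rank one, then
\[
N=\Omega\Big(\frac{Km}{(1+K\eta^2)\,\lambda^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random subset of $[m]$. Let $Z(k,r,\theta)$ be the event $r\in T$ if $\theta\le k$, and the event $r\notin T$ if $\theta>k$. It has probability $1/2$, and $S(k,r;\theta,T)=0$ when it occurs.

Fix one term $\varphi(k,r)\psi(\theta,T)$ of the sum, with $\varphi,\psi\ge0$. It is entrywise at most $S+\eta$. Put $\mu(\theta)=\E\,\psi(\theta,T)$, and define the \emph{gains} and \emph{losses} of the term by
\[
\alpha(k,r)=\varphi(k,r)\,\E\big[\psi(k+1,T)\mathbf 1_{r\in T}\big],\qquad
\beta(k,r,\theta)=\varphi(k,r)\,\E\big[\psi(\theta,T)\mathbf 1_{Z(k,r,\theta)}\big].
\]
For fixed $k,r,\theta$, summing over the $N$ terms gives
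\begin{equation}
\label{eq:sums}
\sum\alpha(k,r)=\frac{1+\eta}2,\qquad \sum\beta(k,r,\theta)=\frac\eta2 .
\end{equation}

Say that $r$ is \emph{pinned in} at $\theta$ if $\E[\psi(\theta,T)\mathbf 1_{r\notin T}]<\mu(\theta)/4$, and \emph{pinned out} at $\theta$ if $\E[\psi(\theta,T)\mathbf 1_{r\in T}]<\mu(\theta)/4$. In either case $r$ is \emph{pinned} at $\theta$. The term \emph{serves} row $(k,r)$ if $\alpha(k,r)\ge1/(Km)$ and $r$ is pinned in at $k+1$. A served row satisfies
\begin{equation}
\label{eq:served}
\varphi(k,r)\,\mu(k+1)\ \ge\ \alpha(k,r)\ \ge\ 1/(Km).
\end{equation}

\emph{Claim 1. If $(k,r)$ is served, then at most $9\lambda$ indices are pinned at $k+1$.}

Let $b$ be their number and let $\psi^*=\max_T\psi(k+1,T)$. Consider the distribution on subsets of $[m]$ proportional to $\psi(k+1,\cdot)$. Each subset has probability at most $\psi^*/(2^m\mu(k+1))$, so the entropy is at least $m+\log(\mu(k+1)/\psi^*)$. A pinned coordinate has entropy at most that of a coin of bias $1/4$, which is less than $5/6$. By subadditivity the entropy is at most $m-b/6$. Thus $\mu(k+1)\le2^{-b/6}\psi^*$. Since $\varphi(k,r)\psi^*\le1+\eta\le2$, inequality \eqref{eq:served} gives $b\le6(\lambda+1)\le9\lambda$. $\diamond$

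\medskip
For a served row, let $U(k,r)=\{\theta\in[K]:\ \beta(k,r,\theta)\ge\alpha(k,r)/8\}$.

\medskip
\emph{Claim 2. For every integer $\nu\ge1$, at most $54\nu\lambda^2$ served rows have $|U(k,r)|<\nu$.}

All entries of $S+\eta$ are at most $2K$, so $\varphi(k,r)\mu(\theta)\le2K$ for every $\theta$. By \eqref{eq:served}, the values $\mu(k+1)$ of any two served rows differ by a factor of at most $2K^2m\le(Km)^2$. Group the rows to be counted according to $\lfloor\log\mu(k+1)\rfloor$. There are at most $2\lambda+2\le3\lambda$ groups, and it suffices to show that each has at most $18\nu\lambda$ rows.

Fix a group, and let $\Theta$ be the set of values $k+1$ of its rows. Let $(k,r)$ be in the group and $\theta\in\Theta$, so that $\mu(\theta)\ge\mu(k+1)/2$. We have $\theta\in U(k,r)$ in each of the following cases:
\begin{itemize}
\setlength\itemsep{0em}
\item[(i)] $r$ is not pinned at $\theta$;
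\item[(ii)] $\theta\le k$ and $r$ is pinned in at $\theta$.
\end{itemize}
Indeed, in both cases $\beta(k,r,\theta)\ge\varphi(k,r)\mu(\theta)/4\ge\alpha(k,r)/8$.

By Claim 1, each $\theta\in\Theta$ pins at most $9\lambda$ indices. If $|\Theta|\le2\nu$, this bounds the group by $18\nu\lambda$ rows. Suppose $|\Theta|>2\nu$. By (i), an index $r$ occurring in the group is pinned at more than half of the elements of $\Theta$. So at most $18\lambda$ indices occur. Fix one of them, and let $(k,r)$ be its row in the group with the largest $k$. By (ii), every other row $(k',r)$ of the group has $k'+1\in U(k,r)$. Hence $r$ occurs in at most $\nu$ rows, and the same bound follows. $\diamond$

\medskip
By \eqref{eq:sums}, the gains of all terms on all rows add up to at least $Km/2$. Let $\nu_0=\lceil32K\eta\rceil$. Each pair formed by a term and a row falls in one of five cases.
\begin{itemize}
\setlength\itemsep{0em}
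\item[--] Index $r$ is not pinned in at $k+1$. Then $\alpha(k,r)\le3\beta(k,r,k+1)$. By \eqref{eq:sums}, these gains total at most $3\eta Km/2\le Km/8$.
\item[--] The gain is less than $1/(Km)$. These gains total at most $N$.
\item[--] The row is served and $|U(k,r)|\ge\nu_0$. Then $\alpha(k,r)\le(8/\nu_0)\sum_\theta\beta(k,r,\theta)$. By \eqref{eq:sums}, these gains total at most $Km\cdot4K\eta/\nu_0\le Km/8$.
\item[--] The row is served and $1\le|U(k,r)|<\nu_0$. A single loss is at most $\eta/2$, so $\alpha(k,r)\le4\eta$. By Claim 2, these gains total at most $54N\lambda^2\cdot4\eta\nu_0\le54N\lambda^2(128K\eta^2+1)$.
\item[--] The row is served and $U(k,r)$ is empty. A gain is at most 1, so by Claim 2 with $\nu=1$ these gains total at most $54N\lambda^2$.
\end{itemize}
Altogether $Km/4\le N\big(1+54\lambda^2(128K\eta^2+2)\big)$.
\end{proof}

\begin{theorem}
\label{thm:approx}
There is an absolute constant $c>0$ with the following property. For all $n\ge24$ and $0<\varepsilon\le10^{-5}$ there is a series-parallel instance with at most $n$ jobs, at most $2n$ arcs, $p=0$ and $\Gamma=1$, on which every valid linear formulation within $1+\varepsilon$ of (Dom) has size at least
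\[
c\,\frac{n\,\min\{n,\varepsilon^{-2/3}\}}{\log^3n}.
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor\min\{n/8,\varepsilon^{-2/3}\}\rfloor$, and take $\mathcal I(K',m)$ as in the proof of Theorem~\ref{thm:main}. Then $K'm=\Omega(nK/\log n)$. The number $\eta=2\varepsilon K'$ satisfies $\eta\le2\varepsilon^{1/3}\le1/12$ and $K'\eta^2\le4$.

Let $\PP$ be a valid linear formulation of size $N$ within $1+\varepsilon$ of (Dom). As $w^{k,r}\ge0$, the function $2K'+\eta-(w^{k,r})^\top h$ is non-negative on $\PP$. By Farkas' lemma, it coincides on $\PP$ with a non-negative combination of the constant 1 and the slacks of the $N$ inequalities. Evaluate these identities at points of $\PP$ above the vectors $h^{\theta,T}$. By Proposition~\ref{prop:inst}, this writes $S+\eta$ as a sum of at most $N+1$ non-negative matrices of rank one. Lemma~\ref{lem:robust} yields $N+1=\Omega(nK/\log^3n)$. Finally $N\ge1$, since $\Proj(\PP)$ is bounded and has more than one point.
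\end{proof}

Consider critical graphs with $O(n)$ arcs and $\Gamma=1$. Up to logarithmic factors, quadratic size is necessary in the worst case for $\varepsilon\le n^{-3/2}$. By Proposition~\ref{prop:round}, it is not necessary for $\varepsilon=n^{-a}$ with fixed $0<a<1$.

\section{Comparison with the layered formulation}
\label{sec:lay}

In this section the precedence graph and the budget are arbitrary. We first bound the advantage that (Lay) can have over (Dom), and then give instances that approach this bound.

\subsection{An upper bound on the ratio}

\begin{lemma}
\label{lem:half}
Put $a_j=L^\Delta_{sj}-L^0_{sj}$ for $j\in J$. Let $g\in[0,\frac12]^J$, and let $z$ be a schedule of $G(p)$ with $z_t\le M$ and $z_j\ge L^0_{sj}+a_jg_j$ for all $j\in J$. Then $g\in\RL$.
\end{lemma}

\begin{proof}
Let $x^\Gamma_j=\min\{z_j,\ L^0_{sj}+D_j/2\}$ for $j\in\Jb$, where $L^0_{ss}=D_s=0$. The second argument is the average of the earliest schedules of $G(p)$ and $G(p+\dhat)$. So $x^\Gamma$ is the minimum of two schedules of $G(p)$, hence a schedule, and $x^\Gamma_t\le M$. Since $a_j\le D_j$ and $g_j\le\frac12$,
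\begin{equation}
\label{eq:low}
x^\Gamma_j\ge L^0_{sj}+a_jg_j\qquad\forall j\in J.
\end{equation}
For $\gamma<\Gamma$, let $x^\gamma_j$ be the maximum, over $i\preceq j$, of $x^\Gamma_i$ plus the length of an $i$--$j$ path on which at most $\Gamma-\gamma$ arcs take their length in $G(p+\dhat)$. For $\gamma=\Gamma$ the same rule returns $x^\Gamma_j$. Extending paths by one arc gives \eqref{eq:hor} and \eqref{eq:tra}.

For \eqref{eq:ver}, it suffices to show that $x^\Gamma_i+L^\Delta_{ij}\le x^\Gamma_j+D_j(1-g_j)$ whenever $i\prec j$ and $j\in J$. Concatenating paths gives
\[
L^0_{si}+L^\Delta_{ij}\le L^0_{sj}+a_j\qquad\text{and}\qquad L^0_{si}+D_i+L^\Delta_{ij}\le L^0_{sj}+D_j.
\]
Average these two inequalities, then use $a_j\le D_j$, $g_j\le\frac12$ and \eqref{eq:low}:
\[
x^\Gamma_i+L^\Delta_{ij}\ \le\ L^0_{sj}+\frac{a_j+D_j}2\ \le\ L^0_{sj}+a_jg_j+D_j(1-g_j)\ \le\ x^\Gamma_j+D_j(1-g_j).\qedhere
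\]
\end{proof}

\begin{theorem}
\label{thm:two}
For every instance with budgeted uncertainty, $\frac12\RD\subseteq\RL$. In particular, for all non-negative weights, the linear bound of (Dom) is at most twice that of (Lay).
\end{theorem}

\begin{proof}
Let $(z,h)$ satisfy (Dom). Lowering $z_s$ to 0 preserves feasibility and makes $z$ a schedule of $G(p)$. The inequalities for the pairs $s\prec j$ show that Lemma~\ref{lem:half} applies to $g=h/2$.
\end{proof}

No constant works in the other direction. Take a path of $n$ jobs with $p=0$, unit deviations, unit weights and $\Gamma=M=1$. By \eqref{eq:crit}, the bound of (Dom) is 2. By Lemma~\ref{lem:half} with $g=\frac12$, the bound of (Lay) is at least $n/2$.

\subsection{Instances where (Lay) is stronger}

\begin{theorem}
\label{thm:tight}
For every $m\ge2$ there is a series-parallel instance with $2m+2$ jobs and $\Gamma=1$ on which $\RL$ is the convex hull of the anchored sets, and on which, for unit weights, the linear bound of (Dom) is at least $2-\frac3{m+2}$ times that of (Lay).
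\end{theorem}

\begin{proof}
The graph is the union of the paths $(s,e,u_1,\dots,u_m,v_1,\dots,v_m,t)$ and $(s,f,v_1)$. The only non-zero processing time is $p_f=m$. The only non-zero deviations are $\dhat_e=1$ and $\dhat_{u_m}=m$. Let $M=m$. Below, $u$ stands for any job $u_i$ and $v$ for any job $v_i$. We have
\[
L^\Delta_{su}=L^\Delta_{eu}=1,\qquad L^\Delta_{sv}=L^\Delta_{ev}=L^\Delta_{fv}=L^\Delta_{uv}=m,\qquad L^0_{uv}=0,\qquad D_u=D_v=1,
\]
and $L^\Delta_{ij}=0$ for all other pairs $i\prec j$ with $j\in J$.

Put $z_s=z_e=z_f=0$, $z_v=z_t=m$ and $h_e=h_f=1$. With these values, (Dom) is satisfied by each of the two choices
\[
z_u=h_u=1,\ \ h_v=1-\tfrac1m,\qquad\text{and}\qquad z_u=h_u=0,\ \ h_v=1.
\]
The first has total weight $2m+1$. Decreasing $h$ preserves feasibility, so the two choices also show that a set is anchored if it contains no job $v$ or no job $u$.

In (Lay), inequalities \eqref{eq:tra} and \eqref{eq:hor} give $x^0_u\ge1$, and then \eqref{eq:ver} gives $x^1_u\ge h_u$. In the same way $x^0_v\ge h_u+m$ and $x^1_v\ge h_u+m-(1-h_v)$. Since $x^1_v\le x^1_t\le m$, we get
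\[
\RL\subseteq\{h\in[0,1]^J:\ h_u+h_v\le1\ \ \forall u,v\}.
\]
The right-hand side is the stable set polytope of a bipartite graph, and we have just seen that its vertices are anchored sets. As (Lay) is valid, $\RL$ is the convex hull of the anchored sets and equals this polytope. Its linear bound for unit weights is $m+2$, and $(2m+1)/(m+2)=2-\frac3{m+2}$.
\end{proof}

The reason for the gap is that job $f$ hides most of the deviation of $u_m$. Formulation (Dom) gives $h_v$ the coefficient $m$, although job $v$ is never delayed by more than 1.

The criticality assumption under which \citet{Dom} prove $\RD\subseteq\RL$ cannot be weakened to \emph{quasi-criticality} either, where every job is only required to lie on a longest $s$--$t$ path. Take five jobs on the paths $(s,e,u,v,t)$, $(s,f,v)$ and $(u,f',t)$. Let $p_f=p_{f'}=2$, $\dhat_e=1$ and $\dhat_u=3$, all other processing times and deviations being zero, and let $\Gamma=1$, $M=3$. Here $D_u=1$ and $D_v=2$, so (Lay) implies $h_u+2h_v\le2$ as above. But (Dom) accepts $h_u=1$, $h_v=\frac23$, $z_u=z_{f'}=1$, $z_v=z_t=3$, with all other variables zero.

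\section{Conclusion}

In the worst case, the size of (Dom) cannot be reduced by more than a logarithmic factor without losing strength. This holds even with arbitrary additional variables and second-order cone constraints, and already for series-parallel graphs with budget one. On critical graphs with budget one, smaller formulations exist when there are few distinct deviations or when a moderate relative error is accepted. Outside critical graphs, (Lay) can be exact while the bound of (Dom) is almost twice the optimum, so it can pay to use the two formulations together.

Two gaps remain. We do not know whether the factor $\log K$ in Theorem~\ref{thm:main}, which comes from the binary encoding on the branches, can be removed. For sparse critical graphs with budget one, Theorem~\ref{thm:approx} and Proposition~\ref{prop:round} place the exponent of $1/\varepsilon$ between $2/3$ and $1$, and we have not determined it.

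\end{document}
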